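# The Price of Tracking a Markov Chain in Non-Stationary Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary latent bandit, the best action depends on a hidden state that follows a known Markov chain. With $m$ states and switching probability $p$, the best known general regret bound over $n$ rounds is $\tilde O(\sqrt{mn}+n\sqrt{mp})$. We show that the difficulty is governed instead by how fast the chain spreads. Let $r_t$ be the largest $t$-step transition probability and $\lambda=\max_t(1/r_t-1)/t$. For every random walk on a finite group or vertex-transitive graph, the optimal regret in the worst case over reward models is $\min\{n,\sqrt{mn}+n\sqrt\lambda\}$, up to a factor $n^{o(1)}$. The upper bound comes from a new algorithm that applies to every Markov chain and assumes no smoothness of the rewards. In particular, a walk on a two-dimensional grid is almost as easy to track as a two-state chain, while in three dimensions the regret grows polynomially with $m$. Thompson sampling with the exact model does not attain this rate, and can have linear regret where the optimum is $n^{5/6+o(1)}$.

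## 1 Introduction

A detailed user model has many latent states, but a user seldom jumps between two arbitrary ones. Tastes drift toward neighboring tastes. Offline data can reveal these dynamics, and a recommender that knows them should follow its user more cheaply than one that does not.

Hong et al. (2020) formalized this situation as the *non-stationary latent bandit*. Its distinguishing feature is that the agent is given a model of the transitions of the latent state. Their regret bound for Thompson sampling, $\tilde O(n^{2/3}\sqrt{mL})$ with $L=1+pn$, uses that model only through the switching probability $p$. So does the sharper bound $\tilde O(\sqrt{mLn})$ of Exp3.S (Auer et al., 2002). Min and Russo (2023) replace $p$ by an entropy rate, but for general rewards their bound still carries the factor $\sqrt m$. None of these results separates a walk on a grid from a walk on an expander of the same degree, and for such walks all are vacuous once $m\ge1/p$.

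We ask which property of the transition matrix determines the regret. One obstruction is easy to see. If the rewards are uninformative for $t$ rounds, the agent must then search about $1/r_t$ states, at a cost of about $\sqrt{t/r_t}$ over the next $t$ rounds. Our main result is that, for chains that look the same from every state, this is essentially the only obstruction.

The upper bound is the hard direction, because the rewards need not respect the geometry of the chain. The action of a distant state may be optimal for a long time. An agent that follows it drifts away from the true state without noticing. It does not know when it lost the state or where it last had it, so it cannot just search near its current guess. Our algorithm maintains a few competing hypotheses about where the chain *was*. Each hypothesis runs a smaller copy of the algorithm, and a seniority rule decides which ones survive.

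Section 2 defines the problem and Section 3 the algorithm. Section 4 states the regret bounds, and Section 5 evaluates them on examples. Sections 6 and 7 cover related work and open questions. All proofs are in Appendix A.

## 2 Setting

The state space $\mathcal S$ has $m$ elements, where $2\le m\le n$. The latent states $S_1,S_2,\dots$ form a Markov chain with transition matrix $\phi$, which the agent cannot influence. In round $t$, the agent sees a context $X_t$, takes an action $A_t$ from a finite set of any size, and observes a reward $R_t\in[0,1]$. Given the past, the law of $R_t$ depends only on $(A_t,X_t,S_t)$ and has mean $\mu(A_t,X_t,S_t)$. The contexts are an arbitrary sequence fixed in advance. The Bayes regret is

$$\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n\Big(\max_a\mu(a,X_t,S_t)-\mu(A_t,X_t,S_t)\Big).$$

We measure the difficulty of a transition matrix by

$$\mathcal{BR}^*(n;\phi)=\sup_{\text{reward models, contexts}}\ \ \inf_{\text{agents}}\ \mathcal{BR}(n),$$

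where $S_1$ is uniform and the agent knows both $\phi$ and the reward model.

Our algorithm uses the reward model only through an optimal policy $a_s(x)\in\arg\max_a\mu(a,x,s)$ for each state $s$. To *play state $y$* is to take action $a_y(X_t)$. Its mean reward and gap are

$$\mu_t(y)=\mu(a_y(X_t),X_t,S_t),\qquad g_t(y)=\mu_t(S_t)-\mu_t(y)\in[0,1].$$

We extend both linearly to distributions over states. If a procedure $k$ proposes such a distribution in every round of an interval $I$, then $G_I(k)$ is the sum of the gaps of its proposals.

**Definition 1.** The chain *spreads at rate $\rho$* if every state $s$ has sets $C_0(s),C_1(s),\dots\subseteq\mathcal S$, called its *tube*, such that

$$|C_u(s)|\le1+\rho u\quad\text{and}\quad\mathbb P\big(S_{t+u}\in C_u(s)\text{ for all }u\ge0\mid S_t=s\big)\ge2/3 .$$

A chain that leaves each state with probability at most $p$ spreads at rate $3mp$: take $C_u(s)=\{s\}$ for $u\le1/(3p)$, and $C_u(s)=\mathcal S$ afterwards. Many chains spread far more slowly.

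**Definition 2.** The chain is *homogeneous* if $\phi$ is doubly stochastic and, for each $t$, all rows of $\phi^t$ have the same largest entry $r_t$. In this case we let

$$\lambda_t=\frac{1/r_t-1}{t},\qquad\lambda=\max_{t\ge1}\lambda_t .$$

Every random walk on a finite group is homogeneous, whatever its step distribution. So is the simple random walk on a vertex-transitive graph, with any holding probability. The sequence $r_t$ is non-increasing, with $r_0=1$ and $r_t\ge1/m$. Hence, if $\lambda>0$, the maximum is attained at some $t\le m/\lambda$.

Throughout, $c,C>0$ are universal constants, $f(s)$ is a most likely successor of $s$, and

$$\Gamma(x)=\exp\sqrt{\log(16x)\log\log(16x)}=x^{o(1)} .$$

## 3 Nested Tournaments

The algorithm is built from two procedures that invoke each other. A *tracker* follows the hypothesis that the chain was in a given state at a given time. A *tournament* launches trackers at random, mixes their proposals, and discards most of them.

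### 3.1 Parameters

The inputs are a rate $\rho\in[m/n,1]$ and tubes for that rate. Let $b$ be the smallest power of two that is at least $\Gamma(m/\rho)$, and let $B$ be the largest power of two that is at most $1/(b\rho)$. Set

$$J=\lceil\log_bm\rceil,\quad T_j=Bb^j,\quad M=T_J,\quad\ell=1+\log_2M,\quad Q=2\ell,\quad D=\sum_{i=0}^JQ^i,$$

$$\eta=B^{-1/2},\quad\alpha=3\eta QD,\quad\psi(u)=1/\eta+\eta u,\quad\beta_j=62QD\,(3000\ell^3)^j .$$

We assume that $b\rho\le1$ and $\alpha\le1/2$. Otherwise our bound exceeds $n$ and the agent may act arbitrarily. We record four facts.

- $M\le m/\rho\le n$.
- $\psi(u)\le2/\eta$ for $u\le B$, and $\psi(u)\le2\eta u$ for $u\ge B$.
- $|C_u(s)|\le2b^j$ for $u\le T_{j+1}$.
- $C_u(s)=\{f^u(s)\}$ for $u\le B$. Indeed, these sets are singletons, and each transition along them has probability at least $2/3$.

### 3.2 Trackers

A tracker is launched in a round $t_0$ with an *anchor* $y\in\mathcal S$. For $u<B$, it proposes $f^u(y)$ in round $t_0+u$.

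For $j=0,1,\dots$, it splits the rounds with $T_j\le u<T_{j+1}$ into $b-1$ windows of length $T_j$. In each window it runs a new tournament of level $j$, whose candidate set in round $t_0+u$ is $C_u(y)$. It proposes whatever that tournament proposes.

A tracker can be *frozen*. It then ends its current tournament, along with everything nested in it, and goes back to proposing $f^u(y)$. Removing a tracker also ends everything nested in it.

### 3.3 Tournaments

A level-$j$ tournament runs on a window $W$ of $T_j$ rounds, with candidate sets $(C_t)_{t\in W}$. Its *dyadic intervals* are $W$ and the intervals obtained by halving it repeatedly. Those of length at most $B$ are called *slots*.

The tournament has $Q$ *seats*, each holding at most one tracker. An empty seat proposes an arbitrary fixed state. The weight vector $v_t$ over seats is initially uniform. In each round the tournament is *called* with probability $1/D$, and only then does it play and see a reward.

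**Algorithm 1: round $t$ of a level-$j$ tournament.**

1. **Launch.** For each slot that starts at $t$, longest first, launch a tracker in the first empty seat. Draw its anchor uniformly from $C_t$.
2. **Propose.** Propose the mixture of the seats' proposals with weights $w_t(i)=(1-\alpha)v_t(i)+\alpha/Q$. If called, draw a seat $i_t\sim w_t$, play a state drawn from its proposal, and observe $R_t$.
3. **Update.** For each seat $i$, set
$$\hat\mu_t(i)=\frac{DR_t\mathbb 1\{\text{called},\,i_t=i\}}{w_t(i)},\qquad c_t(i)=\frac{\eta D}{w_t(i)},\qquad\tilde\mu_t(i)=\hat\mu_t(i)+2c_t(i),$$
$$v_{t+1}(i)=\Big(1-\frac1M\Big)\frac{v_t(i)e^{\eta\tilde\mu_t(i)}}{\sum_{i'}v_t(i')e^{\eta\tilde\mu_t(i')}}+\frac1{MQ},\qquad z_t(i)=\langle w_t,\hat\mu_t\rangle-\hat\mu_t(i)-c_t(i).$$
4. **Freeze.** Freeze the tracker in seat $i$, launched in round $t_0$, if $\sum_{t'=u}^tz_{t'}(i)>2\beta_j\psi(t-t_0+1)$ for some $u\in[t_0,t]$.
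5. **Prune.** Take the longest dyadic interval that ends at $t$. Of the trackers whose slots lie in it, keep the earliest launched one that is not frozen, if there is one. Remove the rest.

Appendix A.2 shows that the seats never run out. The trackers of a level-$j$ tournament live for at most $T_j$ rounds, so they run only tournaments of lower levels.

### 3.4 The Full Algorithm

The agent splits time into windows of length $M$. In each, it runs a *root* tournament of level $J$ with candidate set $\mathcal S$.

Every running tournament has an *address*, which is a word of length at most $J$ over $[Q]$. The root has the empty address. A tracker in seat $i$ of the tournament at address $\omega$ runs its own tournaments at address $\omega i$.

In each round, after all launches, the agent draws one of the $D$ addresses uniformly and calls the tournament there. If that address is vacant, it plays from the root's proposal and ignores the reward. A reward is never shared between tournaments, and the analysis depends on this.

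At most $QD=\Gamma(m/\rho)^{O(1)}$ trackers exist at any time. Apart from sampling from tubes and evaluating one policy, a round takes $\Gamma(m/\rho)^{O(1)}$ operations.

## 4 Analysis

We first describe the three steps of the upper bound and then state the regret bounds.

### 4.1 Regret Decomposition

**Step 1: A tournament follows its best seat and recognizes bad ones.** A subscript $I$ denotes a sum over the rounds of $I$.

**Lemma 1.** *Let $\sigma$ be a tournament. Given the past at its start, with probability at least $1-M^{-2}$, every seat $i$ and interval $I\subseteq W$ satisfy*

$$G_I(\sigma)\le G_I(i)+\beta_0\psi(|I|),\tag{1}$$
$$z_I(i)\le G_I(i)+\beta_0\psi(|I|),\tag{2}$$
$$G_I(i)\le G_I(\sigma)+3z_I(i)+\beta_0\psi(|I|).\tag{3}$$

**Step 2: Regret creates opportunities to find the state.** A tracker launched at the true state performs well with constant probability. If it does, only an older tracker that performs almost as well can displace it, and then the regret is small anyway. So slots with high regret are opportunities to install a good tracker for the rest of the window. Their expected number is controlled by the size of the candidate sets.

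**Lemma 2.** *For $0\le j\le J$, the following hold given any past.*

*(A$_j$) Launch a tracker $k$ in round $t_0$ with anchor $S_{t_0}$, and never freeze it. Given also $S_{t_0}$, with probability at least $1/2$ the chain stays in the tube of $S_{t_0}$ and*
$$G_{[t_0,t_0+u)}(k)\le\beta_j\psi(u)\quad\text{for all }u\le T_j .$$

*(B$_j$) A level-$j$ tournament $\sigma$ whose candidate sets have size at most $2b^j$ satisfies*
$$\mathbb E\big[G_W(\sigma)\,\mathbb 1\{S_t\in C_t\text{ for all }t\in W\}\big]\le220\,\ell^2\beta_j\,\eta T_j .$$

Each level multiplies the time scale by $b$, but multiplies the regret per round by only $O(\ell^3)$.

**Step 3: Exploration is cheap.** By (3), a tracker that falls far behind its tournament is frozen. Hence the rounds given to nested tournaments cost little more than those given to the root.

### 4.2 Regret Bounds

Our first bound holds for every Markov chain.

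**Theorem 1.** *Suppose that $\phi$ spreads at rate $\rho\in[m/n,1]$. For every initial distribution, reward model, and context sequence, the algorithm of Section 3 has*

$$\mathcal{BR}(n)\le\Gamma(m/\rho)^C\,n\sqrt\rho .$$

The factor $\Gamma(m/\rho)^C$ is at most $n^{o(1)}$, and it does not grow with $n$ when $\rho$ is fixed. The rate $\rho=m/n+3mp$ recovers the bound $\sqrt{mLn}$ up to this factor.

For homogeneous chains, near-optimal tubes can be read off from the powers of $\phi$.

**Lemma 3.** *A homogeneous chain spreads at rate $C\lambda\log^2m$.*

Together with a lower bound for each individual chain, this gives our main result.

**Theorem 2.** *Let $\phi$ be homogeneous and $\varepsilon=\min\{1,\lambda+m/n\}$. Then*

$$c\,n\sqrt\varepsilon\ \le\ \mathcal{BR}^*(n;\phi)\ \le\ \Gamma(m/\varepsilon)^C\,n\sqrt\varepsilon .$$

*The lower bound uses $m$ actions, Bernoulli rewards, and at most two contexts. If $\phi$ is a symmetric random walk on a group with holding probability at least $1/2$, then a model without contexts already forces regret $\Gamma(m/\varepsilon)^{-C}n\sqrt\varepsilon$.*

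No sharper analysis of Thompson sampling could give this result. Recall that the algorithm mTS of Hong et al. (2020) samples a state from the exact posterior in each round and plays it.

**Theorem 3.** *For all large $n$, there are a homogeneous chain with $\mathcal{BR}^*(n;\phi)\le n^{5/6+o(1)}$ and a reward model without contexts on which mTS, given the true model, has Bayes regret at least $(1/8-o(1))\,n$.*

In this example, a hypothesis can be tested only by playing its action twice in quick succession. Independent posterior samples almost never do so.

## 5 Examples

Consider a user who, with probability $p\le1/4$ per round, moves to a random neighbor in a graph. On the torus $\mathbb Z_q^d$ with $m=q^d$, Fourier inversion gives the standard estimate

$$r_t=\frac1m\sum_{k\in\mathbb Z_q^d}\Big(1-\frac pd\sum_{i=1}^d\big(1-\cos(2\pi k_i/q)\big)\Big)^t\asymp_d\max\{(1+pt)^{-d/2},\,1/m\}.$$

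Also $1-r_t\asymp pt$ for $t\le1/p$. Thus $\lambda\asymp_dp\max\{1,m^{1-2/d}\}$. On an expander, $r_t\le2/m$ after $O(p^{-1}\log m)$ rounds, so $\lambda=\tilde\Theta(mp)$.

Theorem 2 gives the following long-run regret per round. All entries are capped at one and hold up to a factor $(m/p)^{o(1)}$.

| State graph | Previous upper bound | Optimal regret |
|---|---|---|
| Cycle or two-dimensional torus | $\sqrt{mp}$ | $\sqrt p$ |
| Torus of fixed dimension $d\ge3$ | $\sqrt{mp}$ | $m^{1/2-1/d}\sqrt p$ |
| Cayley expander or complete graph | $\sqrt{mp}$ | $\sqrt{mp}$ |

The table holds both with and without contexts. The critical dimension is two, as in Pólya's recurrence theorem. For instance, on a two-dimensional torus with $m=1/p=\sqrt n$, the previous bounds are linear in $n$ and the optimal regret is $n^{3/4+o(1)}$. The last row shows that sparse transitions alone do not help.

## 6 Related Work

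**Non-stationary Bandits.** Exp3.S attains $\tilde O(\sqrt{mLn})$ regret against $L$ switches among $m$ arms (Auer et al., 2002), and Zhang (2026) removes the need to know $L$ against an oblivious adversary. Better rates are known under other kinds of structure. These include a few recurring good arms (Zheng et al., 2019; Azizi et al., 2022), classes of arms with separate change budgets (Levy et al., 2026), Lipschitz rewards (Nguyen et al., 2025), and independently drifting means (Slivkins and Upfal, 2008). In our setting every arm may become optimal, and one transition may change all rewards arbitrarily.

**Latent Bandits.** Maillard and Mannor (2014) introduced latent bandits, and Hong et al. (2020) added Markov dynamics. The closest general result is that of Min and Russo (2023), who bound regret by an information ratio and the entropy rate of the optimal action. Their lower bound concerns a particular family of environments, while ours holds for each homogeneous chain. Zhou et al. (2021) and Li and Stoltz (2026) study the complementary problem of learning an unknown hidden Markov model. Liu et al. (2023) show that Thompson sampling can waste exploration on short-lived information. In Theorem 3 it fails to acquire permanent information.

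**Techniques.** The weights in Algorithm 1 combine Exp3.P (Auer et al., 2002) with fixed share (Herbster and Warmuth, 1998), and Lemma 1 follows their analyses. Random launches at many time scales appear in Auer et al. (2019) and Wei and Luo (2021), and bandits over bandit algorithms in Agarwal et al. (2017).

Our main debt is to memory-bounded learning with experts (Peng and Zhang, 2023; Peng and Rubinstein, 2023). From there we take eviction by seniority, and the argument that a good expert either would survive if sampled or is matched by an older one. Those works compete with one fixed expert under full information. Here the experts are recursive bandit algorithms that follow a moving state. Our lower bounds use the usual change of measure (Auer et al., 2002).

## 7 Conclusions

For homogeneous chains, the worst-case regret of a non-stationary latent bandit is determined, up to a subpolynomial factor, by the decay of the largest transition probability. The upper bound extends to all chains through their spreading rate, and uses only the optimal policy of each state.

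We do not know whether the factor $\Gamma^C$ can be made polylogarithmic, and our constants are not meant for practice. We also have no matching lower bound for inhomogeneous chains, where a few rarely visited states can dominate the spreading rate.

## A Proofs

We extend the contexts arbitrarily beyond round $n$. We generate the process from three independent sources: the state path, the sequence of called addresses, and seeds. Each tournament has its own seed, with an independent part for each round. The seed supplies its anchors, its draws when it is called, and the noise of the rewards it then sees. At most one running tournament plays in a round, so this construction has the correct law.

The construction also defines the *virtual run* of a tracker or tournament, which is what it would do if it were never frozen, removed, or ended from outside. The virtual run of a tracker depends only on the path, the calls, and its own launch round, anchor, address, and seeds. While the tracker is seated, its actual and virtual proposals agree until it is frozen. They agree in its first $B$ rounds even if it is frozen. Lemmas 1 and 2 refer to the virtual run of the procedure that they name.

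### A.1 Proof of Lemma 1

Let $h=3Q$ and $\hat R_t=\langle w_t,\hat\mu_t\rangle$. Since $w_t(i)\ge\alpha/Q$, we have $\eta\hat\mu_t(i)\le c_t(i)\le1/3$ and $\eta\tilde\mu_t(i)\le1$.

Condition on $S_t$ and on everything before the call in round $t$. Then $\hat\mu_t(i)$ has mean $\mu_t(i)$ and second moment at most $D/w_t(i)$. Likewise, $\hat R_t\le D$ has mean $\mu_t(\sigma)$ and second moment at most $D$. For either variable $Y$, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$\mathbb Ee^{\pm\eta(Y-\mathbb EY)}\le e^{\eta^2\mathbb EY^2}.$$
By Markov's inequality and a union bound, all $i$ and $I$ satisfy

$$|\hat\mu_I(i)-\mu_I(i)|\le c_I(i)+h/\eta,\qquad|\hat R_I-\mu_I(\sigma)|\le\eta D|I|+h/\eta,\tag{4}$$

except with probability $2(Q+1)M^2e^{-h}\le M^{-2}$. Assume (4). Then both $\hat R_I$ and $\tilde\mu_I(i)$ are at most $2|I|+h/\eta$.

The weight update gives
$$\log v_{t+1}(i)\ge\log v_t(i)+\eta\tilde\mu_t(i)-\eta\langle v_t,\tilde\mu_t\rangle-\eta^2\langle v_t,\tilde\mu_t^2\rangle-2/M .$$
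We sum over $I$, and use $1/(MQ)\le v_t(i)\le1$ and $\log(MQ)+2\le h$, to get
$$\tilde\mu_I(i)\le\sum_{t\in I}\big(\langle v_t,\tilde\mu_t\rangle+\eta\langle v_t,\tilde\mu_t^2\rangle\big)+h/\eta .$$

Now $v_t\le(1+2\alpha)w_t\le2w_t$, $\langle w_t,\tilde\mu_t\rangle=\hat R_t+2\alpha/3$, and $w_t(i)\tilde\mu_t(i)\le3D$. With $E=QD\,\psi(|I|)$, these give

$$\tilde\mu_I(i)\le\hat R_I+\tfrac43\alpha|I|+4\alpha(2|I|+h/\eta)+h/\eta\le\hat R_I+28E.\tag{5}$$

Both $h/\eta$ and $\eta D|I|+h/\eta$ are at most $3E$. So (4) and (5) give $\mu_I(i)\le\mu_I(\sigma)+34E$, which implies (1).

Next, (4) gives $z_I(i)\le G_I(i)-G_I(\sigma)+6E$. This implies (2), because $G_I(\sigma)\ge0$. Finally,
$$3z_I(i)=2\big(\hat R_I-\tilde\mu_I(i)\big)+\big(\hat R_I-\hat\mu_I(i)+c_I(i)\big)\ge G_I(i)-G_I(\sigma)-62E,$$
which is (3). ∎

### A.2 Proof of Lemma 2

We show that (B$_0$), …, (B$_{j-1}$) imply (A$_j$), and that (A$_j$) implies (B$_j$).

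**Proof of (A$_j$).** Let $\mathcal C$ be the event that the chain stays in the tube, so that $\mathbb P(\mathcal C)\ge2/3$. On $\mathcal C$, the tracker has zero gap in its first $B$ rounds. This proves (A$_0$).

Let $j\ge1$, and let $u\in(B,T_j]$ be a power of two. The rounds $[t_0+B,t_0+u)$ are a union of complete windows of tournaments of levels below $j$. On $\mathcal C$, their candidate sets contain the true state. Hence
$$\mathbb E\big[G_{[t_0,t_0+u)}(k)\mathbb 1_{\mathcal C}\big]\le220\,\ell^2\beta_{j-1}\eta u .$$

There are at most $\ell$ such values of $u$. By Markov's inequality, with probability at least $2/3-1/6$, the event $\mathcal C$ holds and each of these gaps is at most $1320\,\ell^3\beta_{j-1}\eta u$. Rounding a general $u$ up to a power of two loses a factor of two, and $2640\,\ell^3\beta_{j-1}\le\beta_j$.

**Proof of (B$_j$).** Write $\beta=\beta_j$, and order the slots by launch. Slots have at most $\ell$ different lengths, and slots of equal length are disjoint.

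*Guards.* The *guards* of a slot $I$ are the trackers seated just before its launch. For a guard $k$, let $I_k$ be the smallest dyadic interval that contains both $I$ and the slot of $k$. It strictly contains $I$.

Either the slot of $k$ is $I_k$, or $k$ is the tracker kept at the end of the left half of $I_k$. In both cases $k$ stays seated until the end of $I_k$. Moreover, each dyadic interval equals $I_k$ for at most two trackers $k$, over all choices of $I$. So a slot has at most $2(\ell-1)<Q$ guards, and the seats never run out.

*Types of slots.* A guard $k$ *blocks* $I$ if it is not frozen at the launch of $I$ and its virtual run satisfies
$$G_{[\min I,\,\max I_k]}(k)\le9\beta\psi(|I_k|).$$
We call a slot $I$

- *heavy* if $G_I(\sigma)>20\beta/\eta$;
- *calm* if $S_{t+1}=f(S_t)$ whenever $t,t+1\in I$;
- *covered* if $S_{\min I}\in C_{\min I}$;
- *lucky* if the event in (A$_j$) holds for the tracker that has the seat and seeds of $I$ but anchor $S_{\min I}$.

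An *opportunity* is a slot that is covered, lucky, and not blocked. It is a *success* if its actual anchor is $S_{\min I}$. Let $\mathcal E$ be the event of Lemma 1 for $\sigma$.

**Claim 1.** *The expected number of opportunities, up to and including the first success, is at most $2b^j$.*

Fix a slot $I$. Condition on all randomness except the anchors that $\sigma$ draws for $I$ and for later slots. This determines the seat of $I$, its guards, which of them are frozen, and their virtual runs. It therefore determines whether $I$ is an opportunity and whether any earlier slot is a success.

The anchor of $I$ is still uniform on $C_{\min I}$, so an opportunity is a success with conditional probability at least $1/(2b^j)$. Summing over $I$ proves the claim, because there is at most one first success.

**Claim 2.** *On $\mathcal E$, at most $\ell b^j$ heavy slots come after a success.*

Let $I$ be a success, with tracker $k^*$. By luck and (2), $k^*$ is never frozen.

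Suppose that $k^*$ is pruned. Then a guard $k$ of $I$ is kept in its place, at or after the end of $I_k$. So both trackers are seated on $H=[\min I,\max I_k]$, and $k$ passes the test of step 4 at the end of $H$. By (1) and luck, $G_H(\sigma)\le2\beta\psi(|I_k|)$. By (3),
$$G_H(k)\le G_H(\sigma)+7\beta\psi(|I_k|)\le9\beta\psi(|I_k|).$$
Thus $k$ blocks $I$, which is a contradiction.

Hence $k^*$ stays until the end of $W$, and (1) gives $G_{[\min I,\max W]}(\sigma)\le4\beta\eta T_j$. All later slots lie in this interval. Since $\eta^2T_j=b^j$, at most $b^j$ of each length are heavy.

**Claim 3.** *On $\mathcal E$, at most $4\ell^2b^j$ heavy slots are blocked.*

Suppose that $k$ blocks $I$ and $|I_k|\le B$. Then $k$ follows its virtual run throughout $I$. By (1), $G_I(\sigma)\le10\beta\psi(B)=20\beta/\eta$, so $I$ is not heavy.

Now fix a dyadic interval $I'$ with $|I'|>B$, and a tracker $k$. Consider the slots that $k$ blocks with $I_k=I'$. Let $u$ be their earliest start, and let $v$ be the last round of $I'$ that $k$ begins unfrozen. All of these slots start in $[u,v]$, where $k$ follows its virtual run. By (1),
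$$G_{[u,v]}(\sigma)\le10\beta\psi(|I'|)\le20\beta\eta|I'| .$$

So, for each length, at most $|I'|/B$ heavy slots lie inside $[u,v]$, and at most one more starts there. This is at most $2|I'|/B$ in total. We sum over the $\ell$ lengths, the two possible trackers, and all $I'$. The claim follows from $\sum_{I'}|I'|\le\ell T_j$.

*Counting heavy slots.* There are at most $2T_j$ slots, so the failure of $\mathcal E$ adds at most one to any expected count. By Claims 1–3,

$$\mathbb E\,\#\{\text{heavy, covered, lucky slots}\}\le(4\ell^2+\ell+3)\,b^j.\tag{6}$$

We now remove the word "lucky". Condition on everything up to the launch of $I$, including $S_{\min I}$. By (A$_j$), $I$ is lucky with probability at least $1/2$. A lucky slot is calm, so this probability remains at least $1/2$ when we also condition on $I$ being calm.

Under this conditioning, the path on $I$ is determined. A tracker uses no randomness or feedback in its first $B$ rounds, so luck depends only on the states, calls, and seeds of rounds after $I$. It is therefore conditionally independent of whether $I$ is heavy. This gives
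$$\mathbb P(I\text{ is heavy, covered, calm})\le2\,\mathbb P(I\text{ is heavy, covered, lucky}).$$

Call a transition with $S_{t+1}\ne f(S_t)$ a *surprise*. From any state, a surprise occurs within $B$ transitions with probability at most $1/3$. By the strong Markov property, $B$ consecutive transitions contain at most $\sum_{i\ge1}3^{-i}<1$ surprises in expectation. Each surprise lies in at most $\ell$ slots. So at most $\ell b^j$ slots are not calm, in expectation.

Let $N$ be the number of heavy covered slots. The condition $\alpha\le1/2$ implies $\ell\ge3$, so (6) gives
$$\mathbb EN\le(8\ell^2+3\ell+6)\,b^j\le10\,\ell^2b^j .$$

Finally, start from the $b^j$ slots of length $B$ and halve every heavy slot until none is left. Single rounds are never heavy, so this process ends. If $S_t\in C_t$ throughout $W$, it partitions $W$ into at most $b^j+N$ slots that are not heavy. Then $G_W(\sigma)\le(20\beta/\eta)(b^j+N)$. Taking expectations and using $b^j/\eta=\eta T_j$ proves (B$_j$). ∎

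### A.3 Proof of Theorem 1

Fix one root window. Let $G(\omega)$ be the total gap of the proposals of all tournaments that actually run at address $\omega$. Since $m\le b^J$, (B$_J$) gives $\mathbb EG(\emptyset)\le220\,\ell^2\beta_J\eta M$.

Consider a tournament $\sigma$ at address $\omega$ for which the event of Lemma 1 holds. Let $k$ be a tracker in its seat $i$, and let $H$ be the interval of rounds in which $k$ is seated and not yet frozen. If $|H|\le B$, then $k$ runs no tournament. Otherwise, we apply (3) to $H$ without its last round and get
$$G_H(k)\le G_H(\sigma)+7\beta_J\psi(|H|)+1\le G_H(\sigma)+15\beta_J\eta|H| .$$

For fixed $\omega$ and $i$, these intervals $H$ are disjoint. At most $M$ tournaments start at $\omega$, each lasts at most $M$ rounds, and each violates Lemma 1 with conditional probability at most $M^{-2}$. Hence
$$\mathbb EG(\omega i)\le\mathbb EG(\omega)+15\beta_J\eta M+1\le\mathbb EG(\omega)+16\beta_J\eta M .$$

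The called address is uniform, and a vacant address uses the root's proposal. So the expected regret in the window is at most
$$\mathbb EG(\emptyset)+\max_\omega\mathbb EG(\omega)\le(440\,\ell^2+16J)\,\beta_J\eta M .$$

There are at most $2n/M$ windows. Using $\eta\le\sqrt{2b\rho}$, $J\le\ell$, and $D\le(Q+1)^J$, we obtain
$$\mathcal{BR}(n)\le(C\ell)^{4J+3}\sqrt b\;n\sqrt\rho .$$

Let $\Lambda=\log(16m/\rho)$. Then $\ell\le2\Lambda$, $J\le1+\sqrt{\Lambda/\log\Lambda}$, and $b\le2\Gamma(m/\rho)$. So the leading factor is $\Gamma(m/\rho)^{O(1)}$.

In the cases excluded in Section 3.1, either $\sqrt{b\rho}>1$ or $6QD\sqrt{2b\rho}>1$. The claimed bound then exceeds $n$. ∎

### A.4 Proof of Lemma 3

If $\lambda=0$, the chain is deterministic. So let $\lambda>0$, and index time so that $S_0=s$. Set
$$K=\lceil\log_2(12m)\rceil+1,\qquad\delta=1/(12K),\qquad q=\lceil\delta^{-1}\log m\rceil .$$

Fix $T\ge1$. Since $r_0=1$ and $r_{qT}\ge1/m$, some $i\in[q]$ satisfies $r_{iT}\ge e^{-\delta}\bar r$, where $\bar r=r_{(i-1)T}$. Choose $z$ with $\phi^{iT}(s,z)=r_{iT}$.

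For $0\le t\le T$, the process $\bar r-\phi^{iT-t}(S_t,z)$ is a nonnegative martingale with mean at most $\delta\bar r$. By Doob's maximal inequality, with probability at least $1-2\delta$,
$$S_t\in C_t^T:=\{y:\phi^{iT-t}(y,z)>\bar r/2\}\quad\text{for all }t\le T .$$
The columns of $\phi^{iT-t}$ sum to one, so $|C_t^T|\le2/\bar r\le2(1+\lambda qT)$.

We define the tube in three ranges.

- For $t\le1/(6\lambda)$, let $C_t(s)=\{f^t(s)\}$. Since $1-r_1\le\lambda$, this part fails with probability at most $1/6$.
- For $1/(6\lambda)<t<m/\lambda$, let $C_t(s)=C_t^T$, where $T$ is the power of two in $[t,2t)$. This set has size at most $(12+4q)\lambda t$. At most $K$ values of $T$ occur, so this part fails with probability at most $2\delta K=1/6$.
- For $t\ge m/\lambda$, let $C_t(s)=\mathcal S$.

The chain therefore spreads at rate $(12+4q)\lambda=O(\lambda\log^2m)$. ∎

### A.5 Proof of Theorem 2

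For the upper bound, take $\rho=C\varepsilon\log^2m>\varepsilon$. If $\rho>1$, the bound is trivial. Otherwise it follows from Lemma 3 and Theorem 1.

For the lower bounds, let the actions be the states. The reward of action $a$ is Bernoulli with mean
$$\tfrac12+\Delta V_t\,\mathbb 1\{a=S_t\},$$
where $\Delta\le1/4$ and $V_t\in\{0,1\}$ is a function of $(X_t,S_t)$. The regret in round $t$ is $\Delta\,\mathbb P(V_t=1,A_t\ne S_t)$. The chain is stationary, because $S_1$ is uniform.

Fix a block of rounds and a subset $H$ of it. Let $\mathbb P_0$ be the law in which all rewards in the block are fair coins. Let $\mathbb P_1$ be the law in which this replacement is made only outside $H$. We have $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, so the chain rule and Pinsker's inequality give, for $t$ in the block,

$$\mathbb P_1(A_t=S_t)\le\mathbb P_0(A_t=S_t)+\Delta\Big(2\sum_{u\in H}\mathbb P_0(A_u=S_u)\Big)^{1/2}.\tag{7}$$

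Under $\mathbb P_0$, given the earlier history and the first state of the block, the actions in the block are independent of its later states. So $\mathbb P_0(A_t=S_t)\le r_T$ after the first $T$ rounds of the block.

**(a) The initial state.** Let $V_t=1$, and let both the block and $H$ be the whole horizon. Then $\mathbb P_0(A_t=S_t)=1/m\le1/2$. With $\Delta=\frac18\sqrt{m/n}$, (7) shows that the regret is at least $\sqrt{mn}/32$.

This proves both lower bounds if $n\lambda<3m$. From now on, assume that $n\ge3m/\lambda$.

**(b) Single moves.** Let $p=1-r_1>0$. Surprises occur independently with probability $p$. In particular, $1-r_t\le pt$, which gives

$$p\ge r_t\lambda_t\quad\text{for all }t.\tag{8}$$

We claim that $r_T\le7/8$ for some $T\le1/p$. If $p\ge1/4$, take $T=1$. Otherwise take $T=\lfloor1/(2p)\rfloor$. Then $f$ is injective, since no column of $\phi$ can have two entries above $1/2$. Starting from $s$, there is no surprise in $T$ steps with probability at least $1/2$, and the chain then ends at $f^T(s)$. There is exactly one surprise with probability at least $1/8$, and the chain then ends elsewhere. This proves the claim.

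Let $V_t=1$, use blocks of length $3T$, let $H$ be the whole block, and set $\Delta=1/(40\sqrt T)$. By (7), each of the last $2T$ rounds of a block has regret at least $\Delta/16$. So the total regret is at least $cn\sqrt p$ if $n\ge3T$. If $n<3T$, then (a) gives the same bound. No contexts are used.

**(c) Hidden periods.** Consider a block of $3T$ rounds, numbered from one, and let
$$w=\frac1{2T}\sum_{t=T+1}^{3T}\mathbb P(V_1=\dots=V_T=0,\ V_t=1).$$
Let $H$ consist of the last $2T$ rounds. On the event $V_1=\dots=V_T=0$, the true law agrees with $\mathbb P_1$. By (7), the regret in the block is at least $2T\Delta(w-r_T-2\Delta\sqrt{Tr_T})$.

Suppose that all blocks have the same $w\ge2r_T$, and that $n\ge3T$. Choose $\Delta=\frac w8\min\{1,(Tr_T)^{-1/2}\}$. Since $1/(Tr_T)\ge\lambda_T$, we get

$$\mathcal{BR}(n)\ge c\,w^2\,n\min\{1,\sqrt{\lambda_T}\}.\tag{9}$$

Let $T\le m/\lambda$ attain $\lambda$. If $r_T>1/2$, then $p\ge\lambda/2$ by (8), and (b) applies. Otherwise, let the context set $V_t=0$ in the first $T$ rounds of each block and $V_t=1$ in the others. Then (9) holds with $w=1$. Together with (a), this proves the first lower bound.

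**(d) Removing the contexts.** Now let $\phi$ be a symmetric walk on a group with holding probability at least $1/2$. It is positive semidefinite with constant diagonal in every power, so $r_t=\phi^t(s,s)$. We construct a set $U$ for which $V_t=\mathbb 1\{S_t\in U\}$ gives a large $w$.

Write $\Gamma=\Gamma(m/\varepsilon)$ and $q=\lceil4\log m\rceil$. Let $P=\Gamma^{C_0}$, with a constant $C_0$ large enough that $P\ge2048q$.

*Choosing the scale.* Start from a $T\le m/\lambda$ that attains $\lambda$. As long as some $t\le T/P$ has $\lambda_t>\lambda_T/(128q)$, replace $T$ by $t$. There are at most $\log(2m/\varepsilon)/\log P$ replacements. So the final $T$ satisfies $\lambda_T\ge\lambda\,\Gamma^{-O(1)}$ and

$$1/r_t\le1+\lambda_Tt/(128q)\quad\text{for all }t\le T/P.\tag{10}$$

If $r_T\ge P^{-3}$, then (8) and (b) finish the proof. So assume that $r_T<P^{-3}$.

*Neighborhoods.* Let $u=\lceil T/P^2\rceil$ and $F=\sum_{i=0}^{u-1}\phi^i$. Since $(3/4)^q<1/m$, there is $v\le q(u-1)\le T/P$ with $r_{v+u-1}\ge\frac34r_v$.

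Start the chain at $S_0=s$. For $i<u$, the variable $\phi^v(S_i,s)\le r_v$ has mean $r_{v+i}\ge\frac34r_v$. So with probability at least $1/2$, $S_i$ lies in the set $\{y:\phi^v(y,s)\ge r_v/2\}$, which has at most $2/r_v$ elements. It follows that the entries of $F(s,\cdot)$ in $[ur_v/8,\,u]$ sum to at least $u/4$.

This range is covered by at most $2q$ intervals of the form $[\theta,2\theta)$. Hence there is $\theta\in[ur_v/8,\,u]$ such that
$$N(s)=\{z:F(s,z)\ge\theta\}\quad\text{satisfies}\quad|N(s)|\ge u/(16q\theta).$$
By translation invariance, the same $\theta$ works for every $s$. By (10) and $Tr_T\lambda_T\le1$,

$$\frac{Tr_T}{\theta}\le\frac{8Tr_T}{u}\Big(1+\frac{\lambda_Tu}{128}\Big)\le8\Big(\frac1P+\frac1{128}\Big)\le\frac18.\tag{11}$$

*The visible set.* Let $Z$ contain each state independently with probability $\delta=\theta/(8T)$, and let $U=\{s:N(s)\cap Z\ne\emptyset\}$. Then
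$$\mathbb P(s\in U)\ge1-e^{-u/(128qT)}\ge1/(256qP^2).$$

From any state in $U$, the chain makes at least $\theta$ expected visits to $Z$ at lags $0,\dots,u-1$. By the strong Markov property, a chain started at $s$ hits $U$ during $[t',t'+T)$ with probability at most
$$\frac1\theta\sum_{i=t'}^{t'+2T-1}\ \sum_{z\in Z}\phi^i(s,z).$$

Condition on $s\in U$ and on the first element of $N(s)\cap Z$ in a fixed order. Every other state is then in $Z$ with probability at most $\delta$. So for $t'\ge T$, the conditional mean of the last display is at most $2T(r_T+\delta)/\theta$. By (11), this is at most $1/2$.

The stationary chain is reversible, so we may apply this bound backwards in time from any round $t\in(2T,3T]$. It gives
$$\mathbb P(S_1,\dots,S_T\notin U,\ S_t\in U)\ge1/(512qP^2),$$
where the probability includes $Z$. Hence some fixed $Z$ has $w\ge1/(1024qP^2)\ge2r_T$. By stationarity, $w$ is the same in every block. Now (9) and (a) give regret at least $\Gamma^{-O(1)}n\sqrt\varepsilon$. ∎

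### A.6 Proof of Theorem 3

Let $p=n^{-1/3}$ and $N=\lceil n^{2/3}\log n\rceil$. The state is $(Y,\xi_t)\in\mathbb Z_N\times\{-1,+1\}$ and is initially uniform. The coordinate $Y$ never changes, and $\xi_t$ flips with probability $p$ in each round. This is a walk on a group with $r_t\ge1/2$, so $\lambda\le2p$ by (8). Theorem 2 gives $\mathcal{BR}^*(n;\phi)\le n^{5/6+o(1)}$.

There is one safe action, with constant reward $3/4$. Each action $a\in\mathbb Z_N$ pays $\mathbb 1\{\xi_t=+1\}$ if $a=Y$, and a fair coin otherwise. So $Y$ is the unique optimal action when $\xi_t=+1$, and the safe action is the unique optimal action otherwise.

Suppose that action $a$ has been played in rounds $t_1<t_2<\dots$, and encode its rewards as $y_1,y_2,\dots\in\{-1,+1\}$. The posterior probability of $Y=a$ is proportional to
$$\mathcal L_a=\prod_i\big(1+y_iy_{i+1}(1-2p)^{t_{i+1}-t_i}\big),$$
and mTS plays $a$ with at most that posterior probability.

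Let $d=\lceil p^{-1}\log n\rceil$, so that $(1-2p)^d\le n^{-2}$. Call $a$ *fresh* until it has been played in two rounds at most $d$ apart. A fresh action has $\mathcal L_a\in[1/2,2]$. Let $\tau$ be the first round that begins with fewer than $N/2$ fresh actions.

Before $\tau$, each fresh action is played with probability at most $8/N$. This holds given the history and the entire latent path. A union bound over pairs of rounds shows that, given the path, any particular action stops being fresh in a round $t\le n$ with $t<\tau$ with probability at most
$$\delta=nd\,(8/N)^2=O(1/\log n).$$

By Markov's inequality, $\mathbb P(\tau\le n)\le2\delta$. Therefore $\mathbb P(A_t=Y)\le3\delta+8/N=o(1)$ for every $t\le n$. Each round with $\xi_t=+1$ and $A_t\ne Y$ costs at least $1/4$, and $\mathbb P(\xi_t=+1)=1/2$. The Bayes regret is thus at least $(1/8-o(1))\,n$. ∎
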